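# Distributionally Robust Multiclass Classification for Every Wasserstein Order and Every $\ell_r$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Distributionally Robust Optimization (DRO)* for *Multiclass Logistic Regression (MLR)* with $K$ classes, over a Wasserstein ball of order $q$ built on the $\ell_r$ norm. Chen, Hao and Paschalidis relaxed the case $q=1$ to a regularized learning problem. We keep the exact objective and determine its tractability for all $q,r\in[1,\infty]$. It is solvable in polynomial time if $q=1$ or $r=1$. For $1<q,r\le2$, an urn process finds a globally optimal perturbation to accuracy $\eta$ in $(\eta^{-1}\log K)^{O(\log K)}$ trials, whatever the dimension, the radius and the coefficients. This gives a quasi-polynomial training algorithm at inverse-polynomial accuracy. For every remaining pair $(q,r)$, evaluating the worst-case loss to such accuracy is NP-hard under randomized reductions. Under the randomized Exponential Time Hypothesis, the quasi-polynomial running time is optimal whenever the exponent dual to $r$ is not an even integer.

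## 1. Introduction

We consider multiclass classifiers trained against the worst distribution in a Wasserstein ball around the data. For balls of order one, this form of robustness amounts to regularization, both for binary logistic regression [2] and for general convex losses [3]. The multiclass hinge loss has a convex reformulation as well [4]. For MLR, Chen, Hao and Paschalidis [1, Theorem 2.1] take order one, an $\ell_r$ norm on the features, and a label cost tending to infinity. They replace the worst-case loss by the empirical loss plus $\epsilon2^{1/s}\|B\|_s$, where $B$ is the coefficient matrix and $1/r+1/s=1$. The result is an upper bound on the worst-case loss.

Order one is special because the adversary can send a vanishing mass arbitrarily far, so that only a Lipschitz constant matters. At higher orders it must maximize a difference of convex functions. This is tractable for piecewise concave losses [3], for a single linear score [5], and for a transport penalty large enough to restore concavity [6]. None of these covers MLR at a general radius. Recent work on the nonconcave regime [7, 8] relies on local search, learned transport maps or generic global solvers. When $q=r=2$, completing the square turns the adversary's problem into finding the mode of a Gaussian mixture. The guarantees in [9, 10] for that problem take time $2^{\mathrm{poly}(\log K,1/\eta)}$, which is exponential in the accuracy.

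Our results are summarized below. Here $n$ bounds the size of the data and $1/\eta$.

| Order and norm | Complexity |
|---|---|
| $q=1$ or $r=1$ | $n^{O(1)}$ |
| $1<q\le2$ and $1<r\le2$ | $n^{O(1)}(\eta^{-1}\log K)^{O(\log K)}$ |
| all other pairs | NP-hard under randomized reductions |

They differ from earlier work in three ways: (i) we treat the exact worst-case loss, with any label cost, for every order and every norm allowed in [1]; (ii) the exponent of our running time is logarithmic in $1/\eta$, and we need neither Euclidean geometry nor a bound on the curvature of the cost; and (iii) our lower bounds show that the range of $(q,r)$ cannot be enlarged and that, for all but countably many $r$, the running time is essentially optimal, under standard complexity assumptions.

Section 2 derives the exact formulation. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 concludes. All proofs are in Section 6.

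**Notational convention.** A prime denotes transposition, $e_k$ is a unit vector, and $\|B\|_s$ is the induced $\ell_s$ norm. The exponents $s$ and $u$ are defined by $1/r+1/s=1$ and $1/q+1/u=1$. The letter $\gamma$ ranges over probability vectors, $H$ is entropy, and $\mathrm{KL}$ is relative entropy. We fix $q$ and $r$, each rational or infinite. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on them. We often use the Gibbs formula $\log\sum_ke^{a_k}=\max_\gamma\{H(\gamma)+a'\gamma\}$.

## 2. Problem Formulation

We observe $(x_i,y_i)\in\mathbb R^p\times\{e_1,\dots,e_K\}$ for $i=1,\dots,N$, with $K\ge2$. The log-loss of $B=[w_1\cdots w_K]$ is
$$h_B(x,e_k)=\log\sum_je^{w_j'x}-w_k'x .$$
Fix a radius $\epsilon>0$ and a label cost $M\in(0,\infty]$. Changing $(x,y)$ to $(\tilde x,\tilde y)$ costs
$$\|x-\tilde x\|_r^q+M^q\,\mathbf 1[y\ne\tilde y].$$
Let $\Omega$ be the set of distributions reachable from the empirical distribution at expected cost at most $\epsilon^q$. For $q=1$ this is the ball of [1], up to a rescaling of $M$. For $q=\infty$ we require $\max\{\|x-\tilde x\|_r,M\mathbf 1[y\neq\tilde y]\}\le\epsilon$ almost surely. The DRO-MLR problem is to minimize
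$$\mathcal R(B)=\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}[h_B(x,y)].$$

Put $m_{ik}=M\mathbf 1[e_k\ne y_i]$, and omit from all maxima the terms with $m_{ik}=\infty$. Let $\pi_i$ be the vector of class probabilities that $B$ predicts at $x_i$. Let $\operatorname{diam}_s(B)=\max_{j,k}\|w_j-w_k\|_s$, where $k$ is restricted to the observed classes if $M=\infty$.

**Theorem 2.1.** *(a) If $q=1$, then*
$$\mathcal R(B)=\min_{\lambda\ge\operatorname{diam}_s(B)}\ \lambda\epsilon+\frac1N\sum_i\max_k\{h_B(x_i,e_k)-\lambda m_{ik}\}.$$
*For $M\ge\max_i\|x_i\|_r$ this equals $\frac1N\sum_ih_B(x_i,y_i)+\epsilon\operatorname{diam}_s(B)$.*

*(b) If $1<q<\infty$, then $\mathcal R(B)=\inf_{\lambda>0}J(B,\lambda)$, where $J$ is the jointly convex function*
$$J(B,\lambda)=\frac{\lambda\epsilon^q}q+\frac1N\sum_i\max_k\Big\{h_B(x_i,e_k)-\frac\lambda qm_{ik}^q+\Phi_{ik}\Big\},$$
$$\Phi_{ik}=\max_\gamma\Big\{\frac{\lambda^{1-u}}u\|B(\gamma-e_k)\|_s^u-\mathrm{KL}(\gamma\|\pi_i)\Big\}.\tag{1}$$

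This theorem follows from standard duality [3, 11]. Part (a) is implicit in the proof in [1], whose last step bounds $\operatorname{diam}_s(B)$ by $2^{1/s}\|B\|_s$. That step loses a factor $(K/2)^{1/r}$ when half of the columns equal $w$ and half equal $-w$. Our main task is to compute the regularizer (1), whose maximand need not be concave.

**Remark: weighted norms.** The norm $\|W^{1/2}x\|_r$ used in [1] is covered by replacing $x$ with $W^{1/2}x$ and $B$ with $W^{-1/2}B$.

## 3. Computational Guarantees

An *instance* consists of the sample, $\epsilon$, $M$, a tolerance $\eta\in(0,1/4]$, and a box $\mathcal B$ of admissible matrices. The box may be a single matrix. The *size* $n$ is the least integer that bounds $N,K,p,1/\epsilon,1/\eta$ and the magnitude and bit length of every finite input number. To *solve* an instance is to return, with probability at least $2/3$, a matrix $\hat B\in\mathcal B$ and a number such that both $\mathcal R(\hat B)$ and that number are within $\eta$ of $\min_{\mathcal B}\mathcal R$.

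**Theorem 3.1.** *If $q=1$ or $r=1$, DRO-MLR can be solved in time $n^{O(1)}$. If $1<q,r\le2$, it can be solved in time*
$$n^{O(1)}\,(\eta^{-1}\log K)^{O(\log K)}.$$

To describe the algorithm, fix $i,k,\lambda$. Write $\pi=\pi_i$, $v_j=w_j-w_k$ and $\psi(g)=\lambda^{1-u}\|g\|_s^u/u$. The quantity (1) is the maximum over perturbations $\delta$ of
$$\Theta(\delta)=\log\sum_j\pi_je^{v_j'\delta}-\frac\lambda q\|\delta\|_r^q.$$
For $g\in\mathbb R^p$, let $\Gamma(g)$ be the probability vector with $\Gamma(g)_j\propto\pi_j\exp(v_j'\nabla\psi(g))$.

**The urn.** Draw a class $j_1$ uniformly. Given $j_1,\dots,j_t$, set $g_t=(v_{j_1}+\dots+v_{j_t})/t$ and draw $j_{t+1}$ from $\Gamma(g_t)$. After $m$ draws, return $\delta=\nabla\psi(g_m)$.

**Theorem 3.2.** *Let $1<q,r\le2$. There is $C=C(q,r)\ge1$ such that, for $m=\lceil2C\eta^{-1}\log K\rceil$, the urn returns $\delta$ with $\Theta(\delta)\ge\max\Theta-\eta$ with probability at least*
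$$\tfrac14K^{-2}(em)^{-2C\log K}.$$

The starting point is Maurey's empirical method [12]: an average of $m$ independent draws from the optimal $\gamma$ is nearly optimal. Enumerating these averages would cost $K^m$. We instead use the draws already made to predict the next one, and add up the prediction errors by the chain rule, as in universal coding [13]. Global optimality forces the error at step $t$ to be $O(t^{-1}\log K)$, so the total is $O(\log K\log m)$.

## 4. Limits of Tractability

The next theorem shows that Theorem 3.1 covers every pair for which a quasi-polynomial algorithm can be expected.

**Theorem 4.1.** *Suppose that $q,r>1$ and $\max\{q,r\}>2$. Then solving DRO-MLR is NP-hard under randomized polynomial-time reductions. This holds even when $N=1$, $M=\infty$ and $\mathcal B$ is a single matrix.*

The proof uses Nesterov's cubic form for the clique number [14, 15] and a random embedding of Euclidean space into $\ell_s$, in the spirit of [16].

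The running time in Theorem 3.1 is at most $n^{O(\log n)}$. We show that this is necessary under the randomized Exponential Time Hypothesis (rETH). We use its consequence that 3-colorability of graphs on $\nu$ vertices has no randomized $2^{o(\nu)}$-time algorithm [17].

**Theorem 4.2.** *Suppose that $q>1$, $1<r<2$, and $s$ is not an even integer. Under rETH, DRO-MLR cannot be solved in time $n^{o(\log n)}$, even when $N=1$, $M=\infty$ and $\mathcal B$ is a single matrix.*

The reduction builds narrow bumps from translates of $|t|^s$. Piecewise linear bumps play a similar role in hardness proofs for ReLU networks [18], and even exponents are also exceptional in subspace sketching [19]. Our additional difficulty is that a norm supplies only positive combinations of these translates. We cancel the resulting smooth background with the entropy term in (1).

## 5. Conclusion

Exact DRO-MLR is solvable in polynomial time when $q=1$ or $r=1$, is solvable in quasi-polynomial time on the rest of the square $[1,2]^2$, and is NP-hard elsewhere. The lower bounds concern the worst-case loss of a given matrix. They therefore exclude an efficiently computable exact regularizer, but do not by themselves show that unconstrained minimization is hard. We do not claim that the running time is optimal when $s$ is an even integer.

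## 6. Supplementary Material

### 6.1 Omitted Lemmas

Write $D(x,g)=\psi(x)-\psi(g)-\nabla\psi(g)'(x-g)$ for the Bregman divergence of $\psi$. The usual estimates of $D$ by moduli of convexity and smoothness [20] have different exponents above and below. The first lemma needs matching estimates, so its proof keeps track of coordinates.

**Lemma 6.1.** *Let $2\le s,u<\infty$, and let $\psi$ be a positive multiple of $\|\cdot\|_s^u$. Let $v$ be a finitely supported random vector with mean $g$, and let $g_t$ be the average of $t$ independent copies. Then*
$$\mathbb E\,D(g,g_t)\le\frac Ct\,\mathbb E\,D(v,g),$$
*where $C\ge1$ depends only on $s$ and $u$.*

*Proof.* Write $\|\cdot\|=\|\cdot\|_s$ and $w=\max\{s,u\}$. By homogeneity we may take $\psi=\|\cdot\|^u/u$ and $\|g\|\in\{0,1\}$.

Suppose first that $\|g\|=1$. Let $\xi(\tau)=\tau^{s-2}$ for $\tau\le1$ and $\xi(\tau)=\tau^{u-2}$ for $\tau\ge1$. Define
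$$Q(\Delta)=\sum_j|g_j|^{s-2}\Delta_j^2,\qquad\chi(\rho)=\int_0^\rho\tau\xi(\tau)\,d\tau\asymp\rho^2\xi(\rho).$$
Hölder's inequality gives $Q(\Delta)\le\|\Delta\|^2$. We claim that
$$D(g,g+\Delta)\lesssim Q(\Delta)+\chi(\|\Delta\|)\lesssim D(g+\Delta,g).\tag{2}$$

At $x\ne0$, the second derivative of $\psi$ in direction $\Delta$ is
$$(s-1)\mathcal H(x)+(u-s)\|x\|^{u-2s}\Big(\sum_j|x_j|^{s-2}x_j\Delta_j\Big)^2,$$
where $\mathcal H(x)=\|x\|^{u-s}\sum_j|x_j|^{s-2}\Delta_j^2$. By Cauchy–Schwarz it lies between $\mathcal H(x)$ and $(w-1)\mathcal H(x)$. With $x_\tau=g+\tau\Delta$, Taylor's formula gives
$$D(g,g+\Delta)\lesssim\int_0^1\mathcal H(x_\tau)\,d\tau,\qquad D(g+\Delta,g)\ge\int_0^1(1-\tau)\mathcal H(x_\tau)\,d\tau.$$

If $\|\Delta\|\le1/2$, then $\|x_\tau\|\asymp1$, so $\mathcal H(x_\tau)\lesssim Q(\Delta)+\|\Delta\|^s$. Otherwise Hölder's inequality gives $\mathcal H(x_\tau)\le\|x_\tau\|^{u-2}\|\Delta\|^2\lesssim\|\Delta\|^u$. This proves the left side of (2).

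For the right side, let $I=[0,1/8]$ if $\|\Delta\|\le4$, and $I=[1/2,5/8]$ otherwise. On $I$ we have $\|x_\tau\|\asymp1+\|\Delta\|$. Homogeneity and compactness give $\int_I|a+\tau b|^{s-2}d\tau\gtrsim|a|^{s-2}+|b|^{s-2}$ for real $a,b$. Hence
$$D(g+\Delta,g)\gtrsim(1+\|\Delta\|)^{u-s}\big(Q(\Delta)+\|\Delta\|^s\big).$$
This suffices when $\|\Delta\|\le1$. When $\|\Delta\|\ge1$, it gives $D(g+\Delta,g)\gtrsim\|\Delta\|^u\ge Q(\Delta)$, which again suffices.

If $g=0$, both divergences in (2) are multiples of $\|\Delta\|^u$. So (2) holds with $Q=0$ and $\xi(\tau)=\tau^{u-2}$.

Now let $\Delta_1,\dots,\Delta_t$ be independent copies of $v-g$. Since $Q$ is quadratic, $\mathbb EQ(g_t-g)=\mathbb EQ(\Delta_1)/t$. Since $\xi$ is nondecreasing, both $\chi$ and $z\mapsto\chi(\sqrt z)$ are convex and nondecreasing, and they vanish at zero. Also $\chi(a\rho)\le a^w\chi(\rho)$ for $a\ge1$. With independent random signs $\sigma_i$, put
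$$Z=\frac2t\Big\|\sum_i\sigma_i\Delta_i\Big\|,\qquad S^2=\frac1{t^2}\sum_i\|\Delta_i\|^2.$$
Minkowski's inequality (as $w\ge s$), Khintchine's inequality in each coordinate, and Minkowski's inequality again (as $s\ge2$) give $(\mathbb E_\sigma Z^w)^{1/w}\le2\sqrt w\,S$. For $S>0$ we have $\chi(Z)\le(1+(Z/S)^w)\chi(S)$. Symmetrization and the convexity of $\chi(\sqrt{\cdot})$ therefore yield
$$\mathbb E\chi(\|g_t-g\|)\le\mathbb E\chi(Z)\lesssim\mathbb E\chi(S)\le\frac1{t^2}\sum_i\mathbb E\chi(\|\Delta_i\|)=\frac1t\,\mathbb E\chi(\|\Delta_1\|).$$
Combining the bounds for $Q$ and $\chi$ with (2) proves the lemma. ∎

The reductions below are described with real numbers. Since $\mathcal R(B)$ is $n^{O(1)}$-Lipschitz in $B$, these can be rounded to $O(\log n)$ bits.

**Lemma 6.2.** *Let $q,r>1$. Let $a\in\mathbb R^K$ and $Z=[z_1\cdots z_K]$ have dimensions and entries bounded in magnitude by $n$. Computing*
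$$\Phi=\max_\gamma\Big\{H(\gamma)+a'\gamma+\frac1s\|Z\gamma\|_s^s\Big\}\tag{3}$$
*within $1/n$ reduces to one DRO-MLR instance of size $n^{O(1)}$, with $N=1$, $M=\infty$ and a single matrix.*

*Proof.* Take $\epsilon=1$ and a large $T=n^{O(1)}$. Set
$$w_k=\big(T,\ T^{1-1/s}z_k,\ (a_k+T)/T^3\big)\quad(k\le K),\qquad w_{K+1}=0.$$
The sample is $x_1=(0,0,T^3)$ with label $e_{K+1}$. Perturbing the last coordinate affects the expected loss by at most $2/T^2$, so we may hold that coordinate fixed. The largest loss within distance $\rho$ is then $\log(1+e^{\omega(\rho)})$, where
$$\omega(\rho)=T+\max_\gamma\Big\{H(\gamma)+a'\gamma+\rho T\big(1+\|Z\gamma\|_s^s/T\big)^{1/s}\Big\}.$$
This loss is within $e^{n-T}$ of $\omega(\rho)$. With $b=\max_k\|z_k\|_s^s$, expanding the power gives
$$\omega(1)\ge2T+\Phi-b^2/T,\qquad\omega(\rho)\le T+T\rho+\Phi+b(\rho-1)_+.$$

Let $q_0=\min\{q,2\}$. Every feasible random distance $\rho$ satisfies $\mathbb E\rho^{q_0}\le1$. Put $\theta=\mathbb E(1-\rho)_+$, so that $\theta\ge\mathbb E(\rho-1)_+$. Taking expectations in
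$$\rho^{q_0}\ge1+q_0(\rho-1)+\tfrac12q_0(q_0-1)(1-\rho)_+^2$$
gives $\mathbb E\rho\le1-(q_0-1)\theta^2/2$. Therefore
$$\mathbb E\omega(\rho)\le2T+\Phi+b\theta-\tfrac12T(q_0-1)\theta^2\le2T+\Phi+\frac{b^2}{2(q_0-1)T}.$$
For $T$ large enough, $\mathcal R(B)-2T$ is within $1/(2n)$ of $\Phi$. ∎

### 6.2 Omitted Proof of Theorem 2.1

Condition a transport plan on the sample point it starts from. The worst-case loss is then a linear maximization over $N$ conditional distributions with one budget constraint. Its value is a finite, concave, nondecreasing function of the budget, so it has a nonnegative supergradient at $\epsilon^q>0$. Lagrange duality gives
$$\mathcal R(B)=\min_{\lambda\ge0}\ \frac{\lambda\epsilon^q}q+\frac1N\sum_i\sup_{k,\delta}\Big\{h_B(x_i+\delta,e_k)-\frac\lambda q\big(\|\delta\|_r^q+m_{ik}^q\big)\Big\}.\tag{4}$$
The objective is jointly convex in $(B,\lambda)$. Raising $\lambda$ by $\lambda_0$ increases it by at most $\lambda_0\epsilon^q/q$, so the infimum over $\lambda>0$ is the same. By the Gibbs formula,
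$$h_B(x_i+\delta,e_k)-h_B(x_i,e_k)=\log\sum_j\pi_{ij}e^{(w_j-w_k)'\delta}=\max_\gamma\{\delta'B(\gamma-e_k)-\mathrm{KL}(\gamma\|\pi_i)\}.$$

Exchange the maximizations over $\delta$ and $\gamma$. For $q>1$, the conjugate of $\lambda\|\cdot\|_r^q/q$ is $\lambda^{1-u}\|\cdot\|_s^u/u$. This proves (b) and shows that $\Phi_{ik}=\max\Theta$.

For $q=1$, the conjugate is zero on the $\ell_s$ ball of radius $\lambda$ and infinite outside it. Since $\max_\gamma\|B(\gamma-e_k)\|_s=\max_j\|w_j-w_k\|_s$, the first formula in (a) follows. The second follows from $h_B(x_i,e_k)-h_B(x_i,y_i)\le\operatorname{diam}_s(B)\|x_i\|_r$. ∎

### 6.3 Omitted Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* Let $V=[v_1\cdots v_K]$, and define
$$\Xi(\gamma)=\psi(V\gamma)-\mathrm{KL}(\gamma\|\pi),\qquad L(g)=\Theta(\nabla\psi(g)).$$
At $\delta=\nabla\psi(g)$, Fenchel's equality reads $\lambda\|\delta\|_r^q/q=\delta'g-\psi(g)$. Expanding the definitions then gives, for all $\gamma$ and $g$,
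$$\Xi(\gamma)-L(g)=D(V\gamma,g)-\mathrm{KL}(\gamma\|\Gamma(g)).\tag{5}$$

Let $\gamma^*$ maximize $\Xi$, and set $g^*=V\gamma^*$ and $\Phi=\Xi(\gamma^*)=\max\Theta$. Taking $\gamma=\gamma^*$ in (5) gives
$$\big(\Phi-L(g)\big)+\mathrm{KL}(\gamma^*\|\Gamma(g))=D(g^*,g).\tag{6}$$
Both terms on the left are nonnegative. In particular, $L(g^*)=\Phi$ and $\Gamma(g^*)=\gamma^*$. Taking $\gamma=e_j$ and $g=g^*$ in (5) now gives $D(v_j,g^*)\le\log(1/\gamma_j^*)$. Hence
$$\sum_j\gamma_j^*D(v_j,g^*)\le H(\gamma^*)\le\log K.$$

Let $\mathbb P$ be the law of $(j_1,\dots,j_m)$ under the urn, and let $\mathbb P^*$ be the law of $m$ independent draws from $\gamma^*$. Since $2\le s,u<\infty$, Lemma 6.1 gives
$$\mathbb E^*D(g^*,g_t)\le\frac{C\log K}t.\tag{7}$$
By the chain rule, (6) and (7),
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\log K+\sum_{t=1}^{m-1}\mathbb E^*\mathrm{KL}(\gamma^*\|\Gamma(g_t))\le\log K+C\log K\,\log(em).$$

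Let $\mathcal E$ be the event $D(g^*,g_m)\le\eta$. On $\mathcal E$ the output is $\eta$-optimal, by (6). Markov's inequality and (7) give $\mathbb P^*(\mathcal E)\ge1/2$. By the data processing inequality,
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\tfrac12\log\frac1{\mathbb P(\mathcal E)}-\log2.$$
The last two displays give the stated probability. ∎

*Proof of Theorem 3.1.* For $q=1$, Theorem 2.1(a) is an explicit convex program of polynomial size. For $r=1$, convexity implies that the largest loss over an $\ell_1$ ball is attained on a coordinate axis. In particular, for $r=1$ and $q=\infty$,
$$\mathcal R(B)=\frac1N\sum_i\max_{k:\,m_{ik}\le\epsilon}\ \max_{j,\pm}h_B(x_i\pm\epsilon e_j,e_k),$$
which is again an explicit convex function.

Now let $1<q<\infty$. Imposing $\lambda\ge\eta/\epsilon^q$ in (4) costs at most $\eta$. Since $J(B,\lambda)\ge\lambda\epsilon^q/q$ and $J(B,1)\le n^{O(1)}$, we may also impose $\lambda\le n^{O(1)}$. In this range, the optimal perturbations and all outputs of the urn have norm $n^{O(1)}$.

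We can solve each inner problem in (4) within $\eta$. If $r=1$, search a grid of polynomial size on each axis. If $1<q,r\le2$, keep the best of $n^{O(1)}(\eta^{-1}\log K)^{O(\log K)}$ runs of the urn for each $k$. By Theorem 3.2, the failure probability is exponentially small in $n$.

Finite precision suffices for the urn. Mixing a rounded $\Gamma(g_t)$ with a little uniform mass gives a sampling law that dominates $(1-1/m)\Gamma(g_t)$. This reduces the probability of any event by a factor of at most $(1-1/m)^{-m}\le4$.

Substituting the pairs $(k,\delta)$ so found into (4) gives a convex minorant of $J$ that is within $\eta$ of $J$ at the current point. Its gradient is an $\eta$-subgradient of $J$ with norm $n^{O(1)}$. After $n^{O(1)}$ projected subgradient steps, the average iterate minimizes $J$ on the restricted domain within $2\eta$. One more round of inner problems estimates its value. Replacing $\eta$ by $\eta/5$ completes the proof. ∎

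### 6.4 Omitted Proof of Theorem 4.1

**Step 1: a Euclidean instance.** Take a graph with at least one edge and with clique number $\mathrm{cl}$. Index the coordinates of $\mathbb R^d$ by its vertices and edges. For each edge $\{i,j\}$, list the four vectors
$$\sigma_1e_i+\sigma_2e_j+\sigma_1\sigma_2e_{ij},\qquad\sigma_1,\sigma_2\in\{\pm1\}.$$
The list has sum zero, and the sum of its outer products is diagonal with even entries. Append pairs $\pm e_l$ until that matrix is a multiple of the identity, and then append the zero vector. Rescale by the factor $\alpha$ that makes the resulting list $V=[v_1\cdots v_K]$ satisfy $\frac1K\sum_kv_kv_k'=I$. Here $K=d^{O(1)}$ and $1\le\alpha\le\sqrt K$.

Let $\pi$ be uniform and $\Lambda(\delta)=\log\frac1K\sum_ke^{v_k'\delta}$. The cubic Taylor polynomial of $\Lambda$ is
$$\frac12\|\delta\|_2^2+\frac{4\alpha^3}K\sum_{\{i,j\}}\delta_i\delta_j\delta_{ij},$$
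where the sum is over edges. The Motzkin–Straus theorem [15] states that the maximum of $\sum_{\{i,j\}}t_it_j$ over probability vectors $t$ is $(1-1/\mathrm{cl})/2$. Maximize first over the edge coordinates, and use $\max_{0\le b\le1}b\sqrt{1-b}=2/\sqrt{27}$. The maximum of the cubic term on the unit sphere is then
$$\tau=\frac{4\alpha^3}K\sqrt{\frac2{27}\Big(1-\frac1{\mathrm{cl}}\Big)}.$$
An estimate of $\tau$ to a suitable inverse-polynomial accuracy thus determines $\mathrm{cl}$.

Define
$$\omega(\rho)=\max_{\|\delta\|_2\le\rho}\Lambda(\delta)=\max_\gamma\{\rho\|V\gamma\|_2-\mathrm{KL}(\gamma\|\pi)\}.\tag{8}$$
By convexity, the first maximum is attained on the sphere. The directional derivatives of $\Lambda$ are cumulants of bounded variables. Hence, for some $A=d^{O(1)}$ with $A\ge\tau$, and all $\rho\ge0$,
$$|\omega(\rho)-\rho^2/2-\tau\rho^3|\le A\rho^4,\qquad\omega(\rho)\le A\rho^2.\tag{9}$$

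**Step 2: exponents above two fix the distance.** Fix $w\in(2,\infty)$. We claim that there is $A_1=d^{O(1)}$, with $A_1\ge A$, such that for all $\epsilon\le1/A_1$ and $z\ge0$,
$$\omega(\epsilon z)\le\epsilon^2\Big(\frac12+\frac{z^w-1}w\Big)+\tau\epsilon^3+A_1\epsilon^4.\tag{10}$$
For some $c=c(w)>0$, the function $(z^w-1)/w-(z^2-1)/2$ is at least $c(z-1)^2$ on $[0,2]$ and at least $cz^w$ on $[2,\infty)$. For $z\le2$, (9) gives
$$\omega(\epsilon z)-\frac{\epsilon^2z^2}2\le\tau\epsilon^3+7A\epsilon^3|z-1|+16A\epsilon^4\le\tau\epsilon^3+c\epsilon^2(z-1)^2+\Big(\frac{49A^2}{4c}+16A\Big)\epsilon^4.$$
For $z\ge2$, put $\theta=\min\{1,w-2\}$. By (9), the left side is at most $2A(\epsilon z)^{2+\theta}$. This is at most $c\epsilon^2z^w$ once $2A\epsilon^\theta\le c$, which proves (10).

**Step 3: changing the norm.** For $1\le s<\infty$ and any inverse-polynomial $\zeta$, we can sample a matrix $G$ with $d^{O(1)}$ rows such that, with probability at least $0.99$,
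$$(1-\zeta)\|y\|_2\le\|Gy\|_s\le(1+\zeta)\|y\|_2\quad\text{for all }y.$$
To see this, take independent rows $g$ uniform on the unit sphere. For unit $y$, the function $|g'y|^s$ lies in $[0,1]$ and is $s$-Lipschitz in $y$. Its mean is an explicit constant, which is at least $d^{-s}$. Apply Hoeffding's inequality on a net of inverse-polynomial mesh, which has $e^{O(d\log d)}$ points, and rescale.

**Step 4: the case $q>2$.** Take $B=GV$, $x_1=0$, and the label of the zero column. The largest loss within $\ell_r$ distance $\rho$ is
$$\log K+\max_\gamma\{\rho\|GV\gamma\|_s-\mathrm{KL}(\gamma\|\pi)\}.$$
By (8), it is within $\zeta\rho\max_k\|v_k\|_2$ of $\log K+\omega(\rho)$. Use (10) with $w=\min\{q,3\}$ for an upper bound on $\mathcal R(B)$, and the constant distance $\rho=\epsilon$ for a lower bound. For small enough $\zeta$,
$$\big|\mathcal R(B)-\log K-\epsilon^2/2-\tau\epsilon^3\big|\le2A_1\epsilon^4.$$
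With $\epsilon$ a small inverse polynomial and $\eta=\epsilon^4$, an estimate of $\mathcal R(B)$ determines $\mathrm{cl}$.

**Step 5: the case $r>2$.** For finite $r$, (8) gives
$$\max_\gamma\Big\{\frac{\epsilon^{2-s}}s\|V\gamma\|_2^s-\mathrm{KL}(\gamma\|\pi)\Big\}=\max_{z\ge0}\Big\{\omega(\epsilon z)-\frac{\epsilon^2z^r}r\Big\}.$$
By (9) and (10) with $w=r$, this is within $A_1\epsilon^4$ of $\epsilon^2(1/2-1/r)+\tau\epsilon^3$. For $r=\infty$, the left side is $\omega(\epsilon)$ and the same estimate holds. For small enough $\zeta$, the left side is within $\epsilon^4$ of (3) with $a_k=-\log K$ and $z_k=\epsilon^{2/s-1}Gv_k$. Lemma 6.2 completes the reduction for every $q>1$. ∎

### 6.5 Omitted Proof of Theorem 4.2

We reduce 3-colorability on $d^2$ vertices to (3), with size and inverse accuracy $2^{O(d)}$, in time $2^{O(d)}$. By Lemma 6.2, an $n^{o(\log n)}$ algorithm would then decide 3-colorability in time $2^{o(d^2)}$, contradicting rETH. Throughout, $d$ is large and $Q=3^d$.

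**Step 1: a bump.** Let $J=\lceil s\rceil+2$ and $\mu_0=\sum_{j=0}^J(-1)^j\binom Jj\mathbf 1_{[j,j+1]}$. Define
$$W(t)=\int|t-b|^s\mu_0(b)\,db=\frac1{s+1}\sum_{j=0}^{J+1}(-1)^j\binom{J+1}j(t-j)|t-j|^s.$$
Since $\mu_0$ annihilates polynomials of degree below $J$, Taylor's theorem gives $W(t)=O(t^{-2})$ at infinity. Near zero, all terms with $j\ge1$ are analytic. The term $t|t|^s$ is not, because $s$ is not an even integer. Thus $W\not\equiv0$.

Translate to an approximate maximizer of $|W|$, found by grid search, and normalize. This gives a function $\beta(t)=\int|t-b|^s\mu(b)\,db$ with
$$\beta(0)=1,\qquad\beta\le1+1/Q,\qquad|\beta(t)|\lesssim t^{-2}.$$
The height and support of $\mu$ are bounded in terms of $s$ alone.

**Step 2: encoding the graph.** Split the vertices into $d$ blocks of size $d$, and number the colorings of each block $0,\dots,Q-1$. We define $\ell=d(d+1)/2$ tests, each with a direction $\theta_l\in\mathbb R^d$ and a target set $\mathcal T_l\subset[0,1]\cap Q^{-2}\mathbb Z$.

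- For block $i$, the direction is $e_i$. The targets are $a/Q$ for its proper colorings $a$.
- For blocks $i<j$, the direction is $e_i+e_j/Q$. The targets are $a/Q+b/Q^2$ for their compatible pairs of colorings $(a,b)$.

Set
$$P(y)=\sum_l\sum_{t\in\mathcal T_l}\beta\big(Q^5(\theta_l'y-t)\big).$$
In each test, at most one target is within $Q^{-3}$ of $\theta_l'y$, and the other targets contribute $O(Q^{-2})$ in total. If every test has such a nearby target, the block tests select colorings that the pair tests show to be compatible, because $3Q^{-3}<Q^{-2}$.

Consequently, a 3-colorable graph has $P(y^\circ)\ge\ell-o(1)$ at the point $y^\circ\in[0,1]^d$ that encodes a coloring. Any other graph has $P\le\ell-1+o(1)$ everywhere.

**Step 3: making the coefficients positive.** Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$S_0(v)=\sum_l|\theta_l'v|^s,\qquad S(y)=\mathbb ES_0(y+G)=\sum_l\int|\theta_l'y-b|^s\varphi_l(b)\,db.$$
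Here $\varphi_l$ is the density of $N(0,\|\theta_l\|_2^2)$, which is bounded below on $[-1,2]$ by an absolute constant. A change of variables gives
$$\beta(Q^5(x-t))=Q^{5(s+1)}\int|x-b|^s\mu(Q^5(b-t))\,db.$$
Within one test, these signed densities have disjoint supports in $[-1,2]$. So for $\kappa=cQ^{-5(s+1)}$, with $c>0$ a small constant,
$$R(y):=S(y)+\kappa P(y)=\sum_l\int|\theta_l'y-b|^s\nu_l(b)\,db,\qquad0\le\nu_l\le2\varphi_l.\tag{11}$$
In particular, $R$ is convex and differentiable. The functions $R$ and $S$ and their gradients are $d^{O(1)}$ on balls of radius $O(\sqrt d)$. Put $\zeta=\kappa^2=2^{-\Theta(d)}$ and
$$\Psi(y)=\tfrac12\|y\|_2^2+\zeta R(y).$$

**Step 4: cancelling the background.** Let $\mathcal U$ be the Euclidean ball of radius $A\sqrt d$ about zero. Choose the constant $A$ so that $\Pr(\|G\|_2>(A-2)\sqrt d)\le\zeta^2$. Define
$$f(x)=\mathbb E\big[e^{-\zeta S_0(x+G)}\,\mathbf 1[x+G\in\mathcal U]\big].$$
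Draw $v_1,\dots,v_K$ independently and uniformly from $\mathcal U$, and set
$$c_k=\frac{\operatorname{vol}(\mathcal U)}{(2\pi)^{d/2}K}e^{-\zeta S_0(v_k)},\qquad\hat f(x)=\sum_kc_ke^{-\|x-v_k\|_2^2/2}.$$
Then $\mathbb E\hat f=f$ and $Kc_k\le e^{A^2d/2}$. The Gaussian kernel is an inner product of unit vectors in a Hilbert space. As in [21], the variance bound in that space gives
$$\mathbb E\sup_x|\hat f(x)-f(x)|\le e^{A^2d/2}/\sqrt K.$$
For some $K=2^{O(d)}$, the supremum is therefore at most $\zeta^2$ with probability at least $0.99$. On that event, the inequalities $1-t\le e^{-t}\le1-t+t^2/2$ for $t\geq0$ yield
$$\begin{aligned}\log\hat f(x)&\le-\zeta S(x)+\zeta^2d^{O(1)}&&\text{for }x\in\mathcal U,\\ \log\hat f(x)&\ge-\zeta S(x)-\zeta^2d^{O(1)}&&\text{for }\|x\|_2\le2\sqrt d.\end{aligned}\tag{12}$$

Let $a_k=\log c_k-\|v_k\|_2^2/2$ and $V=[v_1\cdots v_K]$. The Gibbs formula gives
$$\max_\gamma\{H(\gamma)+a'\gamma+x'V\gamma\}=\tfrac12\|x\|_2^2+\log\hat f(x).\tag{13}$$
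Define $\Phi_0=\max_\gamma\{H(\gamma)+a'\gamma+\Psi(V\gamma)\}$. For each $\gamma$, apply (13) at $x=V\gamma\in\mathcal U$. With (12), this shows that
$$\Phi_0\le\max_{y\in\mathcal U}\{\log\hat f(y)+\zeta R(y)\}\le\zeta\kappa\sup P+\zeta^2d^{O(1)}.$$

If the graph is 3-colorable, put $x=\nabla\Psi(y^\circ)=y^\circ+\zeta\nabla R(y^\circ)$. Bound $\Psi$ below by its tangent at $y^\circ$, and use (13) and (12):
$$\Phi_0\ge\tfrac12\|x-y^\circ\|_2^2+\zeta R(y^\circ)+\log\hat f(x)\ge\zeta\kappa P(y^\circ)-\zeta^2d^{O(1)}.$$
Since $\zeta^2d^{O(1)}=o(\zeta\kappa)$, the two cases of Step 2 give values of $\Phi_0$ separated by $(1-o(1))\zeta\kappa$.

**Step 5: passing to a finite norm.** Truncate the integrals in (11) to $|b|\le d$. Divide this range into sufficiently short intervals, of length $2^{-O(d)}$, and place the $\nu_l$-mass of each at its midpoint. For the quadratic part of $\Psi$, use
$$\frac{t^2}2=\frac{|T+t|^s+|T-t|^s-2T^s}{2s(s-1)T^{s-2}}+O(t^4/T^2)\qquad(|t|\le T/2),$$
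with a sufficiently large $T=2^{O(d)}$. All powers of affine functions now have nonnegative coefficients. We thus obtain a matrix $F$, a vector $b_0$ and a known constant $C_0$, with dimensions and entries $2^{O(d)}$, such that
$$\Big|\frac1s\|Fy+b_0\|_s^s-C_0-\Psi(y)\Big|\le\zeta^2\qquad(y\in\mathcal U).$$
With $z_k=Fv_k+b_0$, the value (3) is within $\zeta^2$ of $C_0+\Phi_0$. Computing it within $\zeta\kappa/4=2^{-O(d)}$ decides whether the graph is 3-colorable. ∎
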